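# Order and Error Lower Bounds for Reduced Models of Lossless Nonlinear Power Systems Driven at One Bus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider damped classical generators connected by a lossless bus network, with a current injected at one bus and the voltage measured there. First, we show that no exact state-space model of the response from an equilibrium has fewer states than the aggregate over the coarsest balanced partition, a weighted form of equitable partition. Next, for small currents and a stable equilibrium with nonzero voltage at that bus, we bound from both sides the best worst-case error attainable with fewer states. To leading order, the two bounds have the same exponential growth rate and the same saturation level. They determine how long a reduced model can stay accurate, up to a factor that is uniform over compact sets of such systems. Finally, in the same setting, we show that every model with too few states confuses two arbitrarily small inputs that leave the power system in opposite steady states.

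## I. Introduction

A large part of a power system is often replaced by a small model that imitates its behavior at a boundary bus. The traditional way to build such a model is to merge generators that swing together [2]. Mlinarić, Ishizaki, Chakrabortty, Grundel, Benner, and Imura [1] showed that merging generators and their buses is exact for the nonlinear dynamics when the clusters consist of identical, identically initialized machines and form an equitable partition. They left error bounds and conditions for matching the steady state open. Their result also raises the question of whether a model that is not an aggregate could do better.

In this work, we study these questions for the lossless system of [1], with positive damping, started at an equilibrium and driven by a current at one bus. We show that aggregation over a slightly larger class of partitions has the least order among all exact nonlinear models. For small currents and a stable equilibrium with nonzero voltage at that bus, we also prove a quantitative converse: if any model of order $r$ stays accurate for long enough, then there is a nearly balanced partition with at most $r/2$ clusters. The error is measured in the voltage phasor, in the worst case over inputs.

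Equitable partitions are known to give exact quotients of oscillator networks [3]. For linear networks, they do not account for all uncontrollability [4], and error bounds for clustering are available [5], [6]. Nonlinear methods include clustering [7], quadratization [8], quadratic manifolds [9], and isostable coordinates [10]. Upper bounds for a scalar frequency model under power disturbances are given in [11]. We know of no earlier lower bound for these systems that covers all nonlinear models of a given order.

Our proofs use several classical ideas: the maximal rank argument [12], symmetric products of input fields [13], the generation of powers by brackets in ensemble control [14], the rank of an input-output map [15], and the antipodal argument for nonlinear widths [16].

Section II introduces the system and the admissible models. We determine the least exact order in Section III and bound the approximation error in Section IV. Section V contains three examples.

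## II. System Description

As in [1], generator $i\in\{1,\dots,n\}$ has voltage $\mathbf E_i=E_ie^{\imath\delta_i}$, with constant $E_i>0$, and is attached to bus $i$ through a reactance $\chi_i>0$. There may be further buses without generators. The bus network is connected, and its Laplacian $L$ has weights $\chi_{ij}^{-1}>0$. The bus voltages are $\mathbf V_i=V_ie^{\imath\theta_i}$, and $L_{\mathrm D}=\operatorname{diag}(\chi_i^{-1})$.

We inject a current $w(t)\in\mathbb C$ at an arbitrary bus $p$. Inputs are piecewise continuous, and $\|w\|$ is the supremum norm. With $M_i,D_i>0$, the system is

$$
\begin{aligned}
M_i\ddot\delta_i+D_i\dot\delta_i&=f_i-\frac{E_iV_i}{\chi_i}\sin(\delta_i-\theta_i),\\
\bigl(L+\operatorname{diag}(L_{\mathrm D},0)\bigr)\mathbf V&=\begin{bmatrix}L_{\mathrm D}\mathbf E\\0\end{bmatrix}+\imath\, w\,e_p .
\end{aligned}\tag{1}
$$

For $w=0$, this is the system of [1].

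The matrix $Z=(L+\operatorname{diag}(L_{\mathrm D},0))^{-1}$ is symmetric. It has positive entries, being the inverse of an irreducible nonsingular $M$-matrix. Put

$$
K_{ik}=\frac{E_iE_kZ_{ik}}{\chi_i\chi_k}\ \ (i\ne k),\qquad K_{ii}=0,\qquad c_i=\frac{E_iZ_{ip}}{\chi_i}>0 .
$$

Eliminating the bus voltages gives $\mathbf V_p=y+\imath Z_{pp}w$, where

$$
\begin{aligned}
M_i\ddot\delta_i+D_i\dot\delta_i&=f_i-\sum_kK_{ik}\sin(\delta_i-\delta_k)+c_i\operatorname{Re}(\bar we^{\imath\delta_i}),\\
y&=\sum_ic_ie^{\imath\delta_i}.
\end{aligned}\tag{2}
$$

The term $\imath Z_{pp}w$ is static, so we take $y$ as the output.

The system starts at rest at an equilibrium $\delta^*$ of the unforced equations. After rotating the reference frame, we can assume $\delta^*\in(-\pi,\pi)^n$. Since $f_i=\sum_kK_{ik}\sin(\delta_i^*-\delta_k^*)$, the system is specified by $\sigma=(M,D,K,c,\delta^*)$. For fixed $n$, let $\Omega$ be the set of all such $\sigma$ with $M_i,D_i,c_i>0$ and $K_{ik}=K_{ki}>0$ for $i\ne k$. It is a product of open intervals. Table I collects further notation.

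**Table I. Notation**

| Symbol | Description |
|---|---|
| $b_i,\ d_i,\ g_i,\ a_{ik}$ | $c_i/M_i,\ D_i/M_i,\ f_i/M_i,\ K_{ik}/M_i$ |
| $x=(\delta,\omega)$ | state, with $\omega=\dot\delta$ |
| $y^*,\ V^*$ | $\sum_ic_ie^{\imath\delta_i^*}$ and its modulus |
| $D_{\rm tot},\ \lambda$ | $\sum_iD_i$ and $V^*/D_{\rm tot}$ |
| $\mathbf 1$ | vector of ones |
| $\mathrm D^+$ | upper right derivative in time |

**Definition 1.** A *model of order $r$* is a system

$$
\dot\xi=\Phi(t,\xi,w),\qquad \xi(0)=\xi_0\in\mathbb R^r,\qquad \tilde y=\Theta(t,\xi,w).\tag{3}
$$

Here $\Phi$ is continuous and locally Lipschitz in $\xi$, solutions exist for all $t\ge0$ for the inputs considered, and $\Theta$ is arbitrary. The *optimal error* is

$$
\mathcal E_r(\varepsilon,T)=\inf_{\text{models of order }r}\ \ \sup_{\|w\|\le\varepsilon}\ \ \sup_{0\le t\le T}|y(t)-\tilde y(t)| .
$$

A model need not be stable or arise from a projection, and it may depend on $\sigma$, $\varepsilon$, and $T$.

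## III. Aggregation and Least Exact Order

Let $\mathcal I=\{\mathcal I_\ell\}$ be a partition of the generators. Let $P$ be the matrix whose columns are the indicator vectors of the clusters. The *aggregate* is the system of the form (2) with

$$
\begin{gathered}
\hat M=P^{\mathsf T}MP,\quad \hat D=P^{\mathsf T}DP,\quad \hat f=P^{\mathsf T}f,\quad \hat K=P^{\mathsf T}KP,\quad \hat c=P^{\mathsf T}c,\\
\hat\delta(0)=(P^{\mathsf T}P)^{-1}P^{\mathsf T}\delta^*,\qquad \dot{\hat\delta}(0)=0 .
\end{gathered}\tag{4}
$$

Its order is $2|\mathcal I|$, and we denote its output by $\hat y$.

**Definition 2.** The *defect* $\eta(\mathcal I)$ is the largest of the numbers $|\delta_i^*-\delta_j^*|$ and

$$
|b_i-b_j|,\qquad|d_i-d_j|,\qquad|g_i-g_j|,\qquad\Bigl|\sum_{k\in\mathcal I_m}(a_{ik}-a_{jk})\Bigr|\ \ (m\ne\ell),\tag{5}
$$

over all $\ell$ and $i,j\in\mathcal I_\ell$. The partition is *balanced* if $\eta(\mathcal I)=0$. We put

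$$
\eta_r=\min\bigl(\{1\}\cup\{\eta(\mathcal I):2|\mathcal I|\le r\}\bigr).
$$

Our first main result needs no stability assumption.

**Theorem 3.** *Let $\sigma\in\Omega$. There is a coarsest balanced partition. If it has $\hat n$ clusters, the following two statements hold.*

1. *Its aggregate, of order $2\hat n$, satisfies $\hat y=y$ for every input.*
2. *If $r<2\hat n$, then $\mathcal E_r(\varepsilon,2)>0$ for every $\varepsilon>0$.*

*Remark 4.* By rescaling time, the horizon $2$ can be replaced by any positive number. The weakly synchronized partitions of [1, Theorem 11] are balanced whenever $c$ and $\delta^*$ are constant on the clusters. Balanced partitions are more general, because they do not require equal bus voltages within a cluster.

The proof consists of three Propositions, whose auxiliary Lemmas are in the Appendix. In this Section, angles are taken modulo $2\pi$.

Put $z_i=b_ie^{\imath\delta_i}$ and define the complex vector fields $G_k(x)=(0,z^k)$ for $k\ge1$, with powers taken entrywise. Then (2) reads

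$$
\dot x=F(x)+\operatorname{Re}\bigl(\bar w\,G_1(x)\bigr),\qquad
F=\Bigl(\omega,\ \bigl[g_i-d_i\omega_i-\textstyle\sum_ka_{ik}\sin(\delta_i-\delta_k)\bigr]_i\Bigr).\tag{6}
$$

Let $\mathcal X_{\mathcal I}$ be the manifold of states whose angles and speeds are constant on every cluster. If the numbers (5) vanish, the right-hand side of (6) is tangent to $\mathcal X_{\mathcal I}$. This manifold is then invariant for every input, both forward and backward in time.

We call $\mathcal I$ *balanced at $x_0$* if the numbers (5) vanish and $x_0\in\mathcal X_{\mathcal I}$. Definition 2 is the case $x_0=(\delta^*,0)$.

**Proposition 5.** *Consider (6) with $b_i>0$, arbitrary real $d_i,g_i,a_{ik}$, and any initial state $x_0$. There is a coarsest partition $\mathcal J$ balanced at $x_0$. For every $\varepsilon>0$, there is a family of step inputs*

$$w_s=w_0+\sum_{j=1}^{2|\mathcal J|}s_ju_j,\qquad\|w_s\|<\varepsilon,$$

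*such that $s\mapsto x(1;w_s)$ maps a ball diffeomorphically onto an open subset of $\mathcal X_{\mathcal J}$.*

*Proof.* For a step input $w$ with $\|w\|<\varepsilon$ and $0<t<1$, consider the real linear space

$$W(w,t)=\bigl\{\partial_s x(t;w+su)|_{s=0}:\ u\text{ a step function}\bigr\}.$$

Choose $(w_0,t_0)$ for which its dimension $m$ is largest, and choose $u_1,\dots,u_m$ giving a basis. Set $w_0$ and all $u_j$ to zero after $t_0$. The flow of $F$ consists of diffeomorphisms, so

$$N=\{(t,x(t;w_s)):t_0<t<1,\ |s|\text{ small}\}$$

is a manifold of dimension $m+1$. The field $\partial_t+F$ is tangent to it.

By maximality, the $m$ derivatives $\partial_{s_j}x(t;w_s)$ span $W(w_s,t)$. Take for $u$ a pulse of height $1/\tau$ or $\imath/\tau$ on $[t-\tau,t)$ and let $\tau\to0$. This shows that $W(w_s,t)$ contains the real and imaginary parts of $G_1$ at $x(t;w_s)$. These fields are therefore tangent to $N$. Brackets preserve tangency, so by Lemma 13 the real and imaginary parts of all $G_k$ and $[G_k,F]$ are tangent to $N$.

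Replace $N$ by a nonempty open subset on which each $z_i-z_j$ vanishes either everywhere or nowhere. Let $\mathcal J$ be the partition defined by $z_i=z_j$ on $N$. Within a cluster we have $b_i=b_j$ and $\delta_i=\delta_j$. Differentiating along $\partial_t+F$ gives $\omega_i=\omega_j$. Hence $N\subseteq\mathbb R\times\mathcal X_{\mathcal J}$.

The values of $z$ on different clusters are distinct and nonzero. By the Vandermonde determinant, $z^1,\dots,z^{|\mathcal J|}$ are linearly independent. The angle component of $[G_k,F]$ is $z^k$, so the $2|\mathcal J|$ fields $G_k$ and $[G_k,F]$ with $k\le|\mathcal J|$ are independent over $\mathbb C$. Thus $m=2|\mathcal J|$, and $N$ is open in $\mathbb R\times\mathcal X_{\mathcal J}$.

Let $\vartheta_\ell$ be the angle of cluster $\mathcal J_\ell$. For $i,j\in\mathcal J_\ell$, differentiating $\omega_i=\omega_j$ gives

$$
(g_i-g_j)-(d_i-d_j)\omega_i-\sum_{\ell'\ne\ell}\ \sum_{k\in\mathcal J_{\ell'}}(a_{ik}-a_{jk})\sin(\vartheta_\ell-\vartheta_{\ell'})=0
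$$

on an open subset of $\mathcal X_{\mathcal J}$. The functions $1$, $\omega_i$, and $\sin(\vartheta_\ell-\vartheta_{\ell'})$ are linearly independent there. So the numbers (5) vanish.

Backward invariance now gives $x_0\in\mathcal X_{\mathcal J}$, so $\mathcal J$ is balanced at $x_0$. Any partition balanced at $x_0$ has $z_i=z_j$ within its clusters along all solutions, so it refines $\mathcal J$. Finally, $s\mapsto x(1;w_s)$ embeds an $m$-dimensional ball into the $m$-dimensional manifold $\mathcal X_{\mathcal J}$. ∎

We next show that all these states can be detected from the energy exchanged at bus $p$.

An *experiment of size $q$* consists of step functions $u_0,\dots,u_q,v_1,\dots,v_q$ on $[0,1)$ with $\sum_j\|u_j\|\le1$ and $\|v_k\|\le1$. For $s\in\mathbb R^q$ with $|s|\le1$, define

$$
w_{s,k}(t)=\begin{cases}\varepsilon\bigl(u_0(t)+\sum_{j=1}^qs_ju_j(t)\bigr),&0\le t<1,\\ \varepsilon v_k(t-1),&1\le t<2,\\0,&t\ge2.\end{cases}
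$$

Let $y_{s,k}$ be the corresponding output, and put

$$
H(s)=\Bigl[\int_1^2\operatorname{Re}(\bar w_{s,k}\,y_{s,k})\,dt\Bigr]_{k=1}^q,\qquad h(\sigma,\varepsilon)=\det H'(0).
$$

Solutions of analytic differential equations depend analytically on parameters. Hence $H$ is jointly analytic in $(\sigma,\varepsilon,s)$, and $h$ is analytic on $\Omega\times\mathbb R$.

**Proposition 6.** *Let $\sigma\in\Omega$, $\varepsilon>0$, and $q\le2\hat n$. Then some experiment of size $q$ has $h(\sigma,\varepsilon)\ne0$.*

*Proof.* Let $\mathcal I$ be the coarsest balanced partition, and let $U\subseteq\mathcal X_{\mathcal I}$ be the open set from Proposition 5. Shrink $U$ so that the angles of different clusters range over disjoint arcs. For $x\in U$ and a step input $v$ with $\|v\|<\varepsilon$, put

$$J_v(x)=\int_0^1\operatorname{Re}(\bar v\,y)\,dt,$$

where $y$ is the response to $v$ from the state $x$.

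We claim that these functions separate the points of $U$. Suppose $J_v(x)=J_v(x')$ for all $v$. Keep $v$ on $[0,t)$, replace it by a small complex constant $a$ on $[t,t+\tau)$, and set it to zero afterwards. Differentiating at $\tau=0$ gives $\operatorname{Re}(\bar a(y(t)-y'(t)))=0$. Since $a$ is arbitrary, the two outputs agree on $[0,1]$ for every $v$.

Now regard two uncoupled copies of the power system, with a common input, as one system (6) with $2n$ generators and initial state $(x,x')$. Let $\mathcal J$ be its partition from Proposition 5. Then $y-y'$ vanishes on an open subset of $\mathcal X_{\mathcal J}$. On $\mathcal X_{\mathcal J}$, it is a linear combination of the independent functions $e^{\imath\vartheta_\ell}$. So in every cluster of $\mathcal J$, the two copies have the same total weight $\sum c_i$.

All $c_i$ are positive, so every cluster meets both copies. Since $(x,x')\in\mathcal X_{\mathcal J}$, for each $i$ there is a $j$ with $(\delta_i,\omega_i)=(\delta_j',\omega_j')$. The arcs are disjoint, so $i$ and $j$ lie in the same cluster of $\mathcal I$. Therefore $x=x'$, which proves the claim.

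Choose $x\in U$ where the span of the differentials $dJ_v$ has the largest dimension. Choose finitely many $J_v$ whose differentials form a basis of this span. By maximality, they also give a basis at nearby points. If there were fewer than $2\hat n$ of them, their common level set would contain a nonconstant curve along which every $J_v$ is constant. This contradicts the claim.

Hence $2\hat n$ of the functions $s\mapsto J_v(x(1;w_s))$ have an invertible Jacobian at some $s_0$. Select a nonsingular $q\times q$ submatrix. The experiment consists of $u_0=w_{s_0}/\varepsilon$, small multiples of the selected $u_j$, and the selected $v$ divided by $\varepsilon$. ∎

The third Proposition turns this rank statement into a bound that holds for every model and is uniform in the parameters. Notice that $\eta_r>0$ if and only if $r<2\hat n$.

**Proposition 7.** *For every compact $\mathcal S\subset\Omega$, there is $\gamma_0>0$ with the following property. Let $\sigma\in\mathcal S$, $0<\varepsilon\le\frac12$, and $r<2\hat n$. For every model of order $r$, there are inputs $w,w'$ of norm at most $\varepsilon$ that agree for $t\ge1$, produce the same model state $\xi(1)$, and satisfy*

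$$
\Bigl|\int_1^2\operatorname{Re}\bigl(\bar w\,(y-y')\bigr)dt\Bigr|\ge(\varepsilon\eta_r)^{\gamma_0}.\tag{7}
$$

*In particular, $\mathcal E_r(\varepsilon,2)\ge\frac12(\varepsilon\eta_r)^{\gamma_0}$.*

*Proof.* It is enough to treat each $r<2n$ separately. Put $\beta=\varepsilon\eta_r\le\frac12$. Let $Q\subset\Omega\times[0,\frac12]$ be a compact box containing $\mathcal S\times[0,\frac12]$. On $Q$, the function $\beta$ is continuous and semianalytic. By Proposition 6, it vanishes wherever the determinants $h$ of all experiments of size $r+1$ vanish.

By Lemma 14, there are finitely many experiments such that, at each point of $Q$, one of them has $|h|$ bounded below by a fixed multiple of a fixed power of $\beta$. The first and second derivatives of their maps $H$ are uniformly bounded. Since $\beta\le\frac12$, constant factors can be absorbed into the exponent. So for a fixed $\gamma'>0$, one of these maps satisfies $|H'(0)s|\ge\beta^{\gamma'}|s|$ for all $s$. Taylor's formula gives, with a fixed $C\ge1$,

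$$
|H(s)-H(-s)|\ge2\beta^{\gamma'}|s|-C|s|^2=\beta^{2\gamma'}/C\qquad\text{for }|s|=\beta^{\gamma'}/C .
$$

Under $w_{s,k}$, the model state $\xi(1)\in\mathbb R^r$ is continuous in $s$ and independent of $k$. By the Borsuk–Ulam theorem, a continuous map from a sphere in $\mathbb R^{r+1}$ to $\mathbb R^r$ takes equal values at some pair $\pm s$. For this pair, let $k$ index the component of $H(s)-H(-s)$ of largest modulus. Then $w=w_{s,k}$ and $w'=w_{-s,k}$ satisfy (7) for a fixed $\gamma_0$.

By (7), we have $|y-y'|\ge\beta^{\gamma_0}$ at some time in $[1,2]$. The two model outputs are equal there, so one of them is wrong by at least half of this amount. ∎

*Proof of Theorem 3.* The coarsest balanced partition exists by Proposition 5. The restriction of (2) to its invariant manifold is the aggregate (4), which gives part 1. Part 2 follows from Proposition 7 with $\mathcal S=\{\sigma\}$, since $\mathcal E_r$ is nondecreasing in $\varepsilon$. ∎

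## IV. Approximation Error and Steady State

We call $\sigma$ *regular* if $V^*>0$ and the Laplacian $L^*$ with weights $K_{ik}\cos(\delta_i^*-\delta_k^*)$ is positive semidefinite of rank $n-1$. The latter is the usual small-signal stability condition. Both conditions hold if all $|\delta_i^*-\delta_k^*|<\pi/2$.

Throughout this Section, $\mathcal S\subset\Omega$ is a compact set of regular parameters. All constants depend only on $\mathcal S$, and $C$ may change from line to line. The second main result is the following.

**Theorem 8.** *There are $\varepsilon_0,C>0$ and $\gamma\ge1$ such that the following statements hold for all $\sigma\in\mathcal S$, $0<\varepsilon\le\varepsilon_0$, $1\le r<2\hat n$, and $T\ge2$.*

1. *The optimal error satisfies*

$$
\mathcal E_r(\varepsilon,T)\ \ge\ (V^*-C\varepsilon)\,\min\Bigl\{1,\ (\varepsilon\eta_r)^{\gamma}\,e^{(\lambda-C\varepsilon)\varepsilon T}\Bigr\}.\tag{8}
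$$

2. *Conversely,*

$$
\mathcal E_r(\varepsilon,T)\ \le\ \min\Bigl\{V^*+C\varepsilon,\ \ C\min(\varepsilon,\eta_r)\,e^{(\lambda+C\varepsilon)\varepsilon T}\Bigr\}.\tag{9}
$$

3. *For every model of order $r$, there are two compactly supported inputs of norm at most $\varepsilon$ under which the model has the same state and output for all $t\ge1$, while the power system converges to two steady states whose generator angles all differ by $\pi$. For one of these inputs, $\limsup_{t\to\infty}|y-\tilde y|\ge V^*$.*

*Remark 9.* On an infinite horizon, a model of order $2\hat n$ can be exact, while every model of order $2\hat n-1$ is, up to $O(\varepsilon)$, no better than $\tilde y=0$. The two steady states in part 3 are physically distinguishable, since the same injected current delivers opposite active powers in them. The growth in (8) uses that (1) has no infinite bus and that $w$ is given in a fixed synchronous frame.

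**Corollary 10.** *Let $T_r=\sup\{T:\mathcal E_r(\varepsilon,T)\le V^*/2\}$. Under the assumptions of Theorem 8, with $\varepsilon_0$ small enough,*

$$
\frac1{3\lambda\varepsilon}\log\frac1{\varepsilon\eta_r}\ \le\ T_r\ \le\ \frac{2\gamma}{\lambda\varepsilon}\log\frac1{\varepsilon\eta_r}.
$$

*Proof.* We have $\min(\varepsilon,\eta_r)\le(\varepsilon\eta_r)^{1/2}$. So at the left value of $T$, the bound (9) is at most $C(\varepsilon\eta_r)^{1/7}\le V^*/2$. At the right value, the bound (8) equals $V^*-C\varepsilon>V^*/2$. ∎

The left value is achieved by an aggregate or by the scalar model of Proposition 12. Thus no reduction method outlasts the better of these two by more than a constant factor.

To prove Theorem 8, we take angles to be real and separate the common rotation from the remaining motion. Put

$$
\alpha=\frac{\mathbf 1^{\mathsf T}\bigl(M\omega+D(\delta-\delta^*)\bigr)}{D_{\rm tot}},\qquad \zeta=(\delta-\delta^*-\alpha\mathbf 1,\ \omega).
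$$

We also allow a residual $\rho_i(t)$ to be added to the right-hand side of the $i$th equation in (2). Since $K$ is symmetric and $\sum_if_i=0$, summing the equations gives

$$
D_{\rm tot}\,\dot\alpha=\operatorname{Re}(\bar wy)+\mathbf 1^{\mathsf T}\rho .\tag{10}
$$

For two solutions, we write $\Delta=\alpha-\alpha'$ and $\psi=|\zeta-\zeta'|_\sigma$. The norm and the estimates (12) and (13) for these quantities are given in Lemma 15.

We begin with the upper bounds. The reduced model of [1] also merges the generator buses. After Kron reduction, it has the form (4), but in general with different $\hat K$ and $\hat c$. The next Proposition covers that model as well.

**Proposition 11.** *Let $\sigma\in\mathcal S$, and let $\mathcal I$ be any partition. Change the off-diagonal entries of $\hat K$ symmetrically, and the entries of $\hat c$, by at most $\kappa\ge0$ each. Then, for $\|w\|\le\varepsilon\le\varepsilon_0$ and $t\ge0$,*

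$$
|y(t)-\hat y(t)|\le C\bigl(\eta(\mathcal I)+\kappa\bigr)\,e^{(\lambda+C\varepsilon)\varepsilon t}.
$$

*Proof.* Since $|y|+|\hat y|\le C(1+\kappa)$, we may assume that $\eta(\mathcal I)+\kappa$ is below a small constant. The speeds $\dot{\hat\delta}$ are bounded, because the forces are bounded and the damping is positive.

For $\kappa=0$, the coefficients of the $\ell$th aggregated equation, divided by $\hat M_\ell$, are the $M$-weighted averages over $\mathcal I_\ell$ of $b_i$, $d_i$, $g_i$, and $\sum_{k\in\mathcal I_m}a_{ik}$. Hence $\delta'=P\hat\delta$ solves (2) with a residual satisfying

$$|\rho|\le R:=C(\eta(\mathcal I)+\kappa).$$

Summing the aggregated equations gives

$$\mathbf 1^{\mathsf T}\rho=\sum_\ell(\hat c-P^{\mathsf T}c)_\ell\operatorname{Re}(\bar we^{\imath\hat\delta_\ell}),$$

so $|\mathbf 1^{\mathsf T}\rho|\le\varepsilon R$. We also have $|\Delta(0)|\le R$, $\psi(0)\le R$, and $|y'-\hat y|\le R$.

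Lemma 15 applies, and (10) and (13) give, with a constant $C_1$,

$$
\mathrm D^+|\Delta|\le(\lambda+C\varepsilon)\varepsilon|\Delta|+C_1\varepsilon(\psi+R).
$$

Put $\Lambda=|\Delta|+C_1\varepsilon\psi/\mu$. Adding the corresponding multiple of (12) cancels the term in $\psi$, so

$$\mathrm D^+\Lambda\le\nu\Lambda+C\varepsilon R,\qquad\nu=(\lambda+C\varepsilon)\varepsilon .$$

Since $\lambda$ is bounded away from zero on $\mathcal S$, we get $|\Delta|\le\Lambda\le CRe^{\nu t}$. Then (12) gives $\psi\le CRe^{\nu t}$, and (13) completes the proof. ∎

The second upper bound uses the standard phase reduction.

**Proposition 12.** *Let $\sigma\in\mathcal S$ and $\|w\|\le\varepsilon\le\varepsilon_0$. The model of order one given by*

$$D_{\rm tot}\dot\xi=\operatorname{Re}(\bar w\tilde y),\qquad\tilde y=y^*e^{\imath\xi},\qquad\xi(0)=0,$$

*satisfies $|y-\tilde y|\le C\varepsilon e^{\lambda\varepsilon t}$.*

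*Proof.* By Lemma 15, $|y-\tilde y|\le V^*|\alpha-\xi|+C\varepsilon$. By (10), $\mathrm D^+|\alpha-\xi|\le\lambda\varepsilon|\alpha-\xi|+C\varepsilon^2$. Grönwall's inequality gives the claim. ∎

*Proof of Theorem 8, part 2.* By Lemma 15, the model $\tilde y=0$ has error at most $V^*+C\varepsilon$. If $\varepsilon\le\eta_r$, apply Proposition 12. Otherwise, $\eta_r<1$ is the defect of a partition with at most $r/2$ clusters, and we apply Proposition 11 with $\kappa=0$. Unused states can be added to reach order $r$. ∎

For the lower bound, we start from two inputs that the model confuses. We then amplify the difference between the true states using a common input.

*Proof of Theorem 8, parts 1 and 3.* Fix a model, put $\beta=\varepsilon\eta_r$, and take $w,w'$ from Proposition 7. We will modify these inputs only for $t\ge1$, and in the same way. The two model outputs therefore agree for $t\ge1$. At each such time, one of the two errors is at least $\frac12|y-y'|$.

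*Step 1: a phase difference.* By (7) and (10), $|\Delta(2)-\Delta(1)|\ge\beta^{\gamma_0}/D_{\rm tot}$. Also, $|\Delta|\le C\varepsilon$ on $[0,2]$. After exchanging the inputs if necessary, there is $t_0\in\{1,2\}$ with

$$\beta^{\gamma_1}\le\Delta(t_0)<\pi,$$

where $\gamma_1>0$ is a constant.

*Step 2: waiting.* Apply zero input from $t_0$ until $t_1=t_0+\mu^{-1}\log\beta^{-\gamma_1}$. Then $\Delta$ stays constant. Lemma 15 gives

$$\psi(t_1)\le2C_0\varepsilon\beta^{\gamma_1}\le2C_0\varepsilon\Delta(t_1).$$

By (13), $y(t_1)\ne y'(t_1)$ if $\varepsilon_0$ is small.

*Step 3: amplification.* From $t_1$ on, as long as $y\ne y'$ and $\Delta<\pi$, apply to both solutions

$$w=\varepsilon\,\frac{y-y'}{|y-y'|}.$$

This rule defines a continuous function of time, which we use as the common open-loop input. By (10), $\dot\Delta=\varepsilon|y-y'|/D_{\rm tot}$, so $\Delta$ increases. Integrating (12) then gives

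$$\psi(t)\le\max\bigl\{\psi(t_1),\ C_0\varepsilon\Delta(t)/\mu\bigr\}\le C\varepsilon\Delta(t).$$

Using (13) and $\Delta\le\pi\sin(\Delta/2)$, we find

$$|y-y'|\ge2(V^*-C\varepsilon)\sin(\Delta/2).$$

Thus $y-y'$ stays away from zero, and the rule remains defined while $\Delta<\pi$. Moreover,

$$
\frac d{dt}\log\tan\frac\Delta4=\frac{\dot\Delta}{2\sin(\Delta/2)}\ge\nu:=(\lambda-C\varepsilon)\varepsilon>0 .
$$

Hence $\Delta$ reaches $\pi$ at a finite time $t_2$. Apply zero input afterwards. Then $\Delta$ remains $\pi$, while $\zeta,\zeta'\to0$. So $\delta-\delta'\to\pi\mathbf 1$ and $|y-y'|\to2V^*$, which proves part 3.

*Step 4: the error up to time $T$.* For small $\varepsilon_0$, we have $\nu\le\min(1,\mu)$, so $e^{\nu t_1}\le e^2\beta^{-\gamma_1}$.

If $T\ge t_1$, evaluate the error at time $\min(T,t_2)$. Since $\sin(\Delta/2)\ge\tan(\Delta/4)$ on $[0,\pi]$, it is at least

$$
(V^*-C\varepsilon)\min\Bigl\{1,\ \tfrac14\beta^{\gamma_1}e^{\nu(T-t_1)}\Bigr\}
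\ge(V^*-C\varepsilon)\min\Bigl\{1,\ \frac{\beta^{2\gamma_1}}{4e^2}\,e^{\nu T}\Bigr\}.
$$

If $2\le T<t_1$, Proposition 7 gives

$$\mathcal E_r(\varepsilon,T)\ge\tfrac12\beta^{\gamma_0}\ge\frac{\beta^{\gamma_0+\gamma_1}}{2e^2}\,e^{\nu T}.$$

Since $\beta\le\frac12$, both bounds imply (8) for a large enough constant $\gamma$. ∎

## V. Illustrative Examples

In all examples, $E=\mathbf 1$, $f=0$, and $\delta^*=0$, so the parameters are regular.

### A. The five-generator system

The example in [1] has generators at buses $1,\dots,5$ and the lines 1–6, 2–6, 3–4, 3–7, 4–7, 5–7, and 6–7. All reactances equal $1$, and $M=D=I$. For $p=6$, we find

$$c=\tfrac1{16}(5,5,2,2,2),\qquad K_{ik}=\tfrac1{16}\ \text{ for }i\le2<k.$$

The coarsest balanced partition is $\{\{1,2\},\{3,4,5\}\}$. By Theorem 3, the two-generator model of [1] has the least order among all exact models.

Taking $\chi_1=\frac12$ and $\chi_{16}=\frac32$ leaves $K$ and $c$ unchanged. The partition is no longer weakly synchronized in the sense of [1], but the aggregate (4) remains exact.

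If instead we take $D_1=1+\tau$ with $0<\tau\le\frac3{16}$, then $\hat n=3$ and $\eta_4=\eta_5=\tau$. By Corollary 10, the best model with four or five states stays accurate for a time of order $\varepsilon^{-1}\log(1/(\varepsilon\tau))$, uniformly in $\tau$.

### B. Four states for the linearization, $2n$ for the power system

Let $n\ge2$, $M=D=I$, and $\chi_i=1$. Put

$$\varphi_i=\cos\frac{\pi(i-1/2)}{n},\qquad s_i=\frac{2+\varphi_i}{2n},$$

so that $\sum_is_i=1$. Join each bus $i$ to a non-generator bus $p$ by a line of susceptance $s_i$. Join buses $i\ne j$ by a line of susceptance $2-s_is_j$ if $|i-j|=1$, and $1-s_is_j$ otherwise.

Eliminating bus $p$ leaves the Laplacian $L_{\rm red}$ of a complete graph plus a path, both with unit weights. The vectors $\mathbf 1$ and $\varphi$ are eigenvectors of $L_{\rm red}$, and hence of $\Gamma=(I+L_{\rm red})^{-1}$. So $c=\Gamma s$ equals $\mathbf 1/n$ plus a positive multiple of $\varphi$.

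The linearization

$$\ddot\delta+\dot\delta=-(I-\Gamma)\delta+c\operatorname{Re}w$$

stays in the span of $\mathbf 1$ and $\varphi$, so it has an exact model of order four. However, the entries of $c$ are distinct, so $\hat n=n$. Part 3 of Theorem 8 therefore applies to every model of order below $2n$. In particular, our lower bounds cannot be obtained by linearization.

### C. The exponent $\gamma$ must grow with $n$

Take a star with $n\ge2$ generators, center $p$, and $\chi_i=\chi_{ip}=n/2$. Let $M_i=1/n$ and $D_i=(1+i\tau)/n$, with $0\le\tau\le1$. Then $c_i=1/n$, $K_{ik}=1/n^2$, and $\eta_{2n-2}=\tau$. Generator $i$ obeys

$$
\ddot\delta+d\,\dot\delta=\operatorname{Im}(ye^{-\imath\delta})+\operatorname{Re}(\bar we^{\imath\delta})\tag{11}
$$

with $d=1+i\tau$.

We use Gaussian quadrature, as was done for neural oscillators in [17]. Let $m=n-1$. Let $q_\ell\in[1,n]$ and $s_\ell>0$ be the nodes and weights of the $m$-point Gauss rule for the uniform distribution on $\{1,\dots,n\}$. This rule is exact for polynomials of degree below $2m$. The model consists of $m$ copies of (11), with $d=1+q_\ell\tau$ and with $y$ replaced by $\tilde y=\sum_\ell s_\ell e^{\imath\tilde\delta_\ell}$.

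Regard the true $y$ and $w$, with $\|w\|\le\varepsilon\le1$, as given signals. Let $\delta(t;d)$ solve (11) with zero initial data. Its derivatives in $d$ up to order $2m$ are bounded for $t\le2$ and $1\le d\le n+1$, uniformly in these signals. Taylor's formula at $d=1$ gives

$$y(t)=\sum_\ell s_\ell\,e^{\imath\delta(t;1+q_\ell\tau)}+O(\tau^{2m}).$$

So the functions $\delta(t;1+q_\ell\tau)$ solve the model equations up to $O(\tau^{2m})$. Grönwall's inequality yields

$$\mathcal E_{2n-2}(\varepsilon,2)=O\bigl(\eta_{2n-2}^{\,2n-2}\bigr).$$

Letting $\tau\to0$ shows that (8) requires $\gamma\ge2n-2$ for this family. Thus the power of the defect in (8) cannot be replaced by one that is independent of $n$.

## VI. Conclusions

We studied reduced models of damped lossless power systems driven at one bus from an equilibrium. Aggregation over the coarsest balanced partition has the least order among all exact models. For regular equilibria and small inputs, every smaller model fails to match the steady state for some input, and the best possible time of validity is of order $\varepsilon^{-1}\log(1/(\varepsilon\eta_r))$. In the same setting, we obtained an error bound for aggregation over an arbitrary partition. Our proof gives no explicit upper bound on the exponent $\gamma$, and its best value remains open.

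## Appendix

**Lemma 13.** *For the fields in (6) and $k\ge1$, the angle component of $[G_k,F]$ is $z^k$, and*

$$[G_1,[G_k,F]]=-\imath(k+1)G_{k+1}.$$

*Proof.* We use $[X,Y]=Y'X-X'Y$, where primes denote Jacobians. With entrywise products,

$$[G_k,F]=\bigl(z^k,\ -d\,z^k-\imath k\,\omega z^k\bigr).$$

The derivative of this field along $G_1=(0,z)$ is $(0,-\imath kz^{k+1})$. The derivative of $G_1$ along this field is $(0,\imath z^{k+1})$. Subtracting gives the claim. ∎

**Lemma 14.** *Let $Q$ be a compact box and $\mathcal H$ a family of functions, each real analytic near $Q$. Let $\beta\ge0$ be continuous and semianalytic on $Q$, and suppose it vanishes at every common zero of $\mathcal H$ in $Q$. Then there are $h_1,\dots,h_J\in\mathcal H$ and $C,a>0$ with $\beta^a\le C\max_j|h_j|$ on $Q$.*

*Proof.* By Frisch's theorem [18], the ring of germs of real analytic functions along a compact semianalytic set is Noetherian. So finitely many $h_j\in\mathcal H$ generate the same ideal as $\mathcal H$, and they have the same common zeros in $Q$.

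The Łojasiewicz inequality [19, Theorem 6.4] states that if $u$ and $v$ are subanalytic functions with compact graphs and $u^{-1}(0)\subseteq v^{-1}(0)$, then $|v|^a\le C|u|$ for some $C,a>0$. Apply it to $u=\max_j|h_j|$ and $v=\beta$. ∎

**Lemma 15.** *Let $\mathcal S$ be a compact set of regular parameters. There are $\mu,C_0,\varepsilon_1>0$ and norms $|\cdot|_\sigma$, uniformly equivalent to the Euclidean norm, such that the following holds for $\sigma\in\mathcal S$, $\|w\|\le\varepsilon\le\varepsilon_1$, and $0\le R\le\varepsilon_1$.*

1. *If $|\zeta(0)|_\sigma\le R$ and $|\rho|\le R$, then both $|\zeta|_\sigma$ and $|y-y^*e^{\imath\alpha}|$ are at most $C_0(\varepsilon+R)$ for all $t\ge0$. If $w$ and $\rho$ eventually vanish, then $\zeta\to0$.*
2. *Take two such solutions, the first with $R=0$ and the second with residual $\rho$. On any interval where their inputs agree,*

$$\mathrm D^+\psi\le-\mu\psi+C_0\bigl(|w||\Delta|+|\rho|\bigr),\tag{12}$$

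$$\Bigl|\,|y-y'|-2V^*\bigl|\sin(\Delta/2)\bigr|\,\Bigr|\le C_0\bigl(\varepsilon|\Delta|+\psi\bigr).\tag{13}$$

*Proof.* The vector $\zeta$ lies in $\mathcal Z=\{(\phi,\omega):\mathbf 1^{\mathsf T}(D\phi+M\omega)=0\}$. Substituting $\delta=\delta^*+\alpha\mathbf 1+\phi$ into (2) and using (10) gives

$$
\dot\zeta=A(\zeta)+B(\zeta,we^{-\imath\alpha})+B_0\rho,\qquad y=e^{\imath\alpha}Y(\zeta).
$$

All these maps are smooth, also in $\sigma$. The map $B_0$ is linear, $B$ is real linear in its second argument, $A(0)=0$, and $Y(0)=y^*$.

The map $A'(0)$ is the restriction to $\mathcal Z$ of the unforced linearization. An eigenvalue $s$ with eigenvector $(\phi,s\phi)$ satisfies

$$s^2\,\phi^{\mathsf H}M\phi+s\,\phi^{\mathsf H}D\phi+\phi^{\mathsf H}L^*\phi=0 .$$

So either $\operatorname{Re}s<0$, or $s=0$ and $\phi$ is a multiple of $\mathbf 1$. The latter is impossible because $(\mathbf 1,0)\notin\mathcal Z$. Thus $A'(0)$ is Hurwitz.

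Its Lyapunov equation defines an inner product on $\mathcal Z$ that depends continuously on $\sigma$. By compactness, there are $\mu,R_0>0$ such that

$$\langle\zeta-\zeta',A(\zeta)-A(\zeta')\rangle_\sigma\le-2\mu|\zeta-\zeta'|_\sigma^2$$

in the ball of radius $R_0$. In this ball,

$$\mathrm D^+|\zeta|_\sigma\le-2\mu|\zeta|_\sigma+C(|w|+|\rho|).$$

For small $\varepsilon_1$, the solution never leaves the ball, and part 1 follows.

For two solutions with a common input, the terms $B$ differ by at most $C|w|(\psi+|\Delta|)$. This gives (12) once $C\varepsilon_1\le\mu$. Finally, (13) follows from

$$y-y'=(e^{\imath\alpha}-e^{\imath\alpha'})Y(\zeta)+e^{\imath\alpha'}\bigl(Y(\zeta)-Y(\zeta')\bigr)$$

and $|Y(\zeta)-y^*|\le C\varepsilon$. ∎

## References

[1] P. Mlinarić, T. Ishizaki, A. Chakrabortty, S. Grundel, P. Benner, and J. Imura, "Synchronization and aggregation of nonlinear power systems with consideration of bus network structures," arXiv:1803.00439, 2018.

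[2] J. H. Chow, Ed., *Power System Coherency and Model Reduction*. Springer, 2013.

[3] M. T. Schaub, N. O'Clery, Y. N. Billeh, J.-C. Delvenne, R. Lambiotte, and M. Barahona, "Graph partitions and cluster synchronization in networks of oscillators," *Chaos*, vol. 26, 2016.

[4] C. O. Aguilar and B. Gharesifard, "Almost equitable partitions and new necessary conditions for network controllability," *Automatica*, vol. 80, 2017.

[5] N. Monshizadeh, H. L. Trentelman, and M. K. Camlibel, "Projection-based model reduction of multi-agent systems using graph partitions," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[6] N. Leiter and D. Zelazo, "Interface-preserving $\mathcal H_\infty$ model reduction of network systems," arXiv:2611.12583, 2026.

[7] P. Benner, S. Grundel, and P. Mlinarić, "Clustering-based model order reduction for nonlinear network systems," arXiv:2003.06952, 2020.

[8] T. K. S. Ritschel, F. Weiß, M. Baumann, and S. Grundel, "Nonlinear model reduction of dynamical power grid models using quadratization and balanced truncation," arXiv:2005.12658, 2020.

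[9] F. Farooq and D. Rafiq, "Nonlinear model order reduction of power grid networks using quadratic manifolds," arXiv:2512.05626, 2025.

[10] K. Huang, D. Wilson, and K. Sun, "Isostable-based nonlinear model reduction for power system oscillations," arXiv:2609.37506, 2026.

[11] Y. Liu, Y. Liu, and P. You, "Coherency analysis in nonlinear heterogeneous power networks: A blended dynamics approach," arXiv:2511.06306, 2025.

[12] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[13] A. D. Lewis and R. M. Murray, "Configuration controllability of simple mechanical control systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[14] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[15] B. Jakubczyk, "Existence and uniqueness of realizations of nonlinear systems," *SIAM J. Control Optim.*, vol. 18, 1980.

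[16] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[17] C. R. Laing, Y. Zou, B. Smith, and I. G. Kevrekidis, "Managing heterogeneity in the study of neural oscillator dynamics," *J. Math. Neurosci.*, vol. 2, 2012.

[18] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, 1967.

[19] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.
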